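# A Characterization of Universal Learnability by Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2024, Hanneke and Xu determined the possible universal learning rates of empirical risk minimization (ERM), and left open the question of which concept classes ERM learns at all. Neither finite VC dimension nor the universal Glivenko–Cantelli property is necessary.

We answer this question for all classes satisfying the usual measurability assumption of universal learning. Some ERM rule fails on some realizable distribution if and only if the restriction of the class to some Cantor set contains one of two families. The first consists of the binary digit functions. The second, up to exchanging the labels, consists of the indicators of the whole set and of its nonempty finite subsets. The criterion extends to Polish label spaces and to bounded losses, and one further configuration settles agnostic classification. We also characterize the measurable universal Glivenko–Cantelli classes, with no separability assumption.

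## Introduction

The most basic learning rule is empirical risk minimization: given a class of hypotheses and a random sample, return a hypothesis making the fewest mistakes on the sample. A class is *universally learnable by ERM* if, for every realizable distribution and every way of breaking ties, the expected error of this rule tends to zero. The speed of convergence may depend on the distribution. When a common speed is required, the condition for success is finite VC dimension [1].

For one fixed distribution, the classical approach is through uniform convergence. Vapnik and Chervonenkis showed that a strengthened form of consistency is equivalent to one-sided uniform convergence, and described the latter by entropies depending on the distribution [15, Chapter 3]. Talagrand [12, 13] showed that a bounded class fails to be Glivenko–Cantelli exactly when it shatters almost all finite subsets of some non-atomic set of positive measure. Classes which are Glivenko–Cantelli for every distribution were studied by Dudley, Giné and Zinn [4]. Van Handel [14] characterized them among *separable* classes, those having a countable subclass that is dense for pointwise convergence. There the only obstruction is a Boolean σ-independent sequence, and for separable classes of sets the question of learnability by ERM reduces quickly to his theorem.

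In general, uniform convergence is the wrong criterion. The indicators of finite subsets of $[0,1]$ are not a universal Glivenko–Cantelli class, and yet ERM learns them. If the constant function $1$ is added, ERM no longer does. Hanneke and Xu [5] give this pair of examples in their classification of the universal rates of ERM, and pose as an open question whether universal learnability by ERM admits a characterization [5, Section 1.1]. Their classification, like its agnostic counterpart [6], places all classes of infinite VC dimension in one category, whether or not ERM converges.

We show that there are exactly two causes of failure. A measurable class $\mathcal H\subseteq\{0,1\}^X$ on a Polish space is universally learnable by ERM if and only if neither of the following holds.

**(A)** There are a continuous injection $\psi:\{0,1\}^{\mathbb N}\to X$ and $h_1,h_2,\ldots\in\mathcal H$ with $h_j(\psi(a))=a_j$ for all $a$ and $j$.

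**(B)** There are a Cantor set $K\subseteq X$ and a label $y$ such that $K$, and each nonempty finite subset of $K$, has the form $\{x\in K:h(x)=y\}$ for some $h\in\mathcal H$.

Neither condition mentions a distribution. If neither holds, then for every realizable distribution the errors of all empirical risk minimizers tend to zero almost surely. If one holds, then for some distribution with target in $\mathcal H$ the error of some ERM rule tends to one. We prove a version of this theorem for arbitrary bounded losses. For agnostic classification there is exactly one more obstruction. The same method shows that digits and memorization of finite sets are the only obstructions to uniform convergence for measurable classes, separable or not.

The proof has two steps. From a sequence of hypotheses that overfit, an ultralimit produces a set of positive measure on which almost every finite sample can be overfitted. A splitting argument in the tradition of Rosenthal [11] and Bourgain, Fremlin and Talagrand [2] then either builds the digits, or stops. When it stops, the overfitting can be confined to null sets, and a theorem of Mycielski [10] makes it exact on a Cantor set.

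Chapter 1 fixes the learning model. Chapter 2 introduces the configurations and shows that they cause overfitting. Chapter 3 carries out the two steps above, and Chapter 4 contains the characterizations. Appendix A states the standard results we use, and Appendix B constructs measurable ERM rules.

## Chapter 1. Empirical Risk Minimization

### 1.1 Measurable Classes

Throughout, $Z$ is a Polish space and $P$ is a Borel probability measure on $Z$. Measures are identified with their completions, and sets with their indicator functions. We write $Pf=\int f\,dP$. The points $z_1,z_2,\ldots$ are drawn independently from $P$, and $P_n=\frac1n\sum_{i\le n}\delta_{z_i}$. A *Cantor set* is a homeomorphic copy of $2^{\mathbb N}=\{0,1\}^{\mathbb N}$.

**Definition 1.1.1** ([3]). A nonempty class $\mathcal F$ of functions $Z\to[0,1]$ is **measurable** if $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,z)\mapsto f_\theta(z)$ is Borel. A **Borel subclass** is one of the form $\{f_\theta:\theta\in\Theta'\}$ with $\Theta'\subseteq\Theta$ Borel.

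This is the image admissible Suslin condition of empirical process theory. From now on $\mathcal F$ is a measurable class, and $\mathcal C$ is a measurable class of sets. By Fubini's theorem, the maps $\theta\mapsto\int_M f_\theta\,dP$ and $\theta\mapsto P(M\cap\{f_\theta\ge\gamma\})$ are Borel for every Borel set $M$ and every $\gamma$.

We read $f(z)$ as the *gain* of a hypothesis on the example $z$, that is, one minus its loss.

**Example 1.1.2.** Let $X,Y$ be Polish and $Z=X\times Y$. Call $\mathcal H\subseteq Y^X$ measurable if it has a Borel parametrization as above. The graphs $C_h=\{(x,y):h(x)=y\}$ then form a measurable class of sets $\mathcal C_{\mathcal H}$, and the classification error of $h$ is $1-P(C_h)$. More generally, a Borel loss $\ell:Y^2\to[0,1]$ gives the measurable class of gains $(x,y)\mapsto1-\ell(h(x),y)$.

### 1.2 Learnability by ERM

**Definition 1.2.1.** Let $\operatorname{opt}(P)=\sup_{f\in\mathcal F}Pf$. We call $P$ **realizable** if $\operatorname{opt}(P)=1$; the supremum need not be attained.

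An **ERM rule with tolerance** $(\eta_n)$ is a sequence of universally measurable maps $Z^n\to\Theta$ whose outputs $\hat f_n$ always satisfy
$$P_n\hat f_n\ \ge\ \sup_{f\in\mathcal F}P_nf-\eta_n .$$
The rule is **exact** if all $\eta_n=0$, and **asymptotic** if $\eta_n\to0$. It is **consistent** for $P$ if $\mathbb E[P\hat f_n]\to\operatorname{opt}(P)$.

Asymptotic rules always exist, and exact rules exist for classes of sets (Lemma B.1).

**Definition 1.2.2** (cf. [5, 6]). A class $\mathcal C$ is **universally learnable by ERM** if every exact ERM rule is consistent for every realizable $P$. It is **agnostically universally learnable by ERM** if this holds for every $P$. These terms apply to $\mathcal H$ through $\mathcal C_{\mathcal H}$.

Our positive results give a stronger property, which involves no choice of a rule.

**Definition 1.2.3.** ERM is **strongly consistent** for $P$ if, almost surely, every sequence $f_n\in\mathcal F$ with $\sup_fP_nf-P_nf_n\to0$ satisfies $Pf_n\to\operatorname{opt}(P)$.

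**Remark 1.2.4.** By dominated convergence, strong consistency implies that every asymptotic rule, and so every exact rule, is consistent.

## Chapter 2. Digits and Memorization

### 2.1 The Configurations

The first definition is a topological form of Boolean σ-independence [11, 14].

**Definition 2.1.1.** Let $0<b\le1$. The class $\mathcal F$ **has digits at level** $b$ if there are numbers $\alpha<\beta_1\le\beta_2\le\cdots$ with $\beta_j\to b$, a continuous injection $\varphi:2^{\mathbb N}\to Z$, and $f_1,f_2,\ldots\in\mathcal F$, such that
$$f_j(\varphi(a))\le\alpha\ \text{ if }a_j=0,\qquad f_j(\varphi(a))\ge\beta_j\ \text{ if }a_j=1.$$

**Definition 2.1.2.** Let $0<b\le 1$. The class $\mathcal F$ **memorizes** a Cantor set $K\subseteq Z$ **at level** $b$ if there is $\alpha<b$ with the following property: for every $\beta<b$ and every nonempty finite $F\subseteq K$, some $f\in\mathcal F$ satisfies
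$$f\ge\beta\ \text{ on }F,\qquad f\le\alpha\ \text{ on }K\setminus F.$$
A Cantor set $K$ is **anchored** if $\sup_{f\in\mathcal F}\inf_{z\in K}f(z)=1$.

Being memorized and being anchored both pass to Cantor subsets.

**Remark 2.1.3.** For a class of sets the level makes no difference, and we omit it. One may take $\alpha=0$ and $b=\beta_j=1$, and the definitions become:

- $\mathcal C$ has digits if there are a continuous injection $\varphi$ and sets $C_j\in\mathcal C$ with $\varphi(a)\in C_j\iff a_j=1$;
- $\mathcal C$ memorizes $K$ if every nonempty finite subset of $K$ equals $C\cap K$ for some $C\in\mathcal C$;
- $K$ is anchored if it is contained in a member of $\mathcal C$.

**Proposition 2.1.4.** *Let $\mathcal H\subseteq\{0,1\}^X$. Then $\mathcal C_{\mathcal H}$ has digits if and only if (A) holds, and it memorizes an anchored Cantor set if and only if (B) holds.*

*Proof.* Given (A), take $\varphi(a)=(\psi(a),1)$. Conversely, let $\varphi=(\varphi_X,\varphi_Y)$ and $(h_j)$ witness digits. By continuity, $\varphi_Y$ has a constant value $y$ on all sequences extending some finite word $s$. Then $h_{|s|+j}(\varphi_X(sa))=y$ exactly when $a_j=1$. If $y=1$, put $\psi(a)=\varphi_X(sa)$. If $y=0$, first flip all bits of $a$. This gives (A).

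Condition (B) says that $K\times\{y\}$ is memorized and anchored. Every Cantor set in $X\times\{0,1\}$ has a nonempty relatively clopen subset of this form, and that subset is again a Cantor set. ∎

**Example 2.1.5.** The classifiers $x\mapsto\mathbf 1[\sin\theta x<0]$ on $[0,1]$ satisfy (A). Let $\psi(a)$ have binary expansion $0.a_101a_201a_301\ldots$, and take $\theta_j=2^{3j-2}\pi$.

**Example 2.1.6.** The indicators of zero sets of real polynomials in one variable satisfy (B), since these sets are $\mathbb R$ and its finite subsets. They do not satisfy (A): any two of the functions $h_j$ in (A) differ at uncountably many points.

### 2.2 Overfitting Distributions

**Lemma 2.2.1.** *Suppose that $\mathcal F$ has digits at level $b$, or memorizes a Cantor set $K$ at level $b$, with lower constant $\alpha$. Then there is $P$ such that almost surely, for all $n$ and all $\eta>0$, some $f\in\mathcal F$ satisfies*
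$$f(z_i)\ge b-\eta\quad(i\le n),\qquad Pf\le\alpha+\eta .$$
*Suppose also that $b=1$ and, in the second case, that $K$ is anchored. Then $P$ is realizable, and for a class of sets some member has measure one.*

*Proof.* In the second case let $P$ be any non-atomic probability measure on $K$, and memorize $F=\{z_1,\ldots,z_n\}$. All the assertions follow from the definitions.

In the first case let $P$ be the law of $\varphi(a)$, where the bits $a_j$ are independent and equal to $1$ with probability
$$p_j=1\ \ (j\text{ odd}),\qquad p_j=\frac1{1+\ln j}\ \ (j\text{ even}).$$
Write $z_i=\varphi(a^i)$ and fix $n$. The events $\{a^1_j=\cdots=a^n_j=1\}$, for even $j$, are independent, and their probabilities $p_j^n$ have infinite sum. Almost surely infinitely many of them occur. For each such $j$ we have $f_j\ge\beta_j$ on the sample and $Pf_j\le\alpha+p_j$, so a large one is as required. For odd $j$ we have $Pf_j\ge\beta_j$, which gives the last assertion. ∎

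### 2.3 Constructing Digits

Say that $f$ **splits** a Borel set $M$ at $(\alpha,\gamma)$ if both $M\cap\{f\le\alpha\}$ and $M\cap\{f\ge\gamma\}$ have positive $P$-measure. The next lemma is the construction of van Handel [14, Section 3.2], which goes back to [2]. We let the upper level vary and keep track of diameters.

**Lemma 2.3.1.** *Let $T$ be Borel with $P(T)>0$, let $0<b\le1$, and let $\alpha<b$. Suppose that for every $\gamma\in(\alpha,b)$ and every finite family of Borel subsets of $T$ of positive measure, some $f\in\mathcal F$ splits all of them at $(\alpha,\gamma)$. Then $\mathcal F$ has digits at level $b$.*

*Proof.* Choose $\beta_j\in(\alpha,b)$ increasing to $b$, and a compatible metric on $Z$. Every Borel set of positive measure contains compact sets of positive measure and arbitrarily small diameter.

Let $L_\emptyset\subseteq T$ be compact of positive measure. Given the sets $L_s$ for the binary words $s$ of length $j-1$, choose $f_j$ splitting all of them at $(\alpha,\beta_j)$. Then choose compact sets
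$$L_{s0}\subseteq L_s\cap\{f_j\le\alpha\},\qquad L_{s1}\subseteq L_s\cap\{f_j\ge\beta_j\}$$
of positive measure and diameter at most $2^{-j}$. These two sets are disjoint. Let $\varphi(a)$ be the unique point of $\bigcap_jL_{a_1\ldots a_j}$. Then $\varphi$ is a continuous injection with the required property. ∎

## Chapter 3. Limits of Hypotheses

In this chapter $\mathcal F$ and $P$ are fixed.

### 3.1 Fitted Sets

**Definition 3.1.1.** For a Borel subclass $\mathcal G\subseteq\mathcal F$, a number $\beta$ and $k\ge1$, let
$$E_k(\mathcal G,\beta)=\{u\in Z^k:\text{some }f\in\mathcal G\text{ has }f(u_i)\ge\beta\text{ for all }i\le k\}.$$
This is the projection of a Borel set, so it is universally measurable. We say that $\mathcal G$ **$\beta$-fits** a Borel set $B$ if
$$P^k\big(B^k\setminus E_k(\mathcal G,\beta)\big)=0\quad\text{for every }k\ge 1.$$

The property is preserved by enlarging $\mathcal G$, decreasing $\beta$, shrinking $B$, or changing $B$ by a null set.

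**Lemma 3.1.2.** *If a finite union $\mathcal G_1\cup\cdots\cup\mathcal G_r$ of Borel subclasses $\beta$-fits $B$, then so does some $\mathcal G_l$.*

*Proof.* Otherwise, for each $l$ there is $k_l$ such that $N_l=B^{k_l}\setminus E_{k_l}(\mathcal G_l,\beta)$ has positive measure. Put $k=\sum_l k_l$. The product $N_1\times\cdots\times N_r\subseteq B^k$ has positive measure and is disjoint from $E_k(\bigcup_l\mathcal G_l,\beta)$, a contradiction. ∎

### 3.2 The Limit Lemma

**Notation 3.2.1.** Let $W=\{w\in L^2(P):0\le w\le1\}$ with the weak topology. It is compact and metrizable, and we represent its elements by Borel functions $Z\to[0,1]$. Fix a countable algebra $\mathcal A$ generating the Borel sets of $Z$. The subsets of $W$ defined by finitely many conditions $s<\int_Aw\,dP<t$, with $A\in\mathcal A$ and $s,t$ rational, form a countable base $\mathfrak B$. Consequently, for every open $U\subseteq W$,
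$$\mathcal F_U=\{f\in\mathcal F:f\in U\}$$
is a Borel subclass.

**Definition 3.2.2.** Let $\mathcal A_k$ be the algebra of subsets of $Z^k$ generated by the rectangles with sides in $\mathcal A$, together with the sets $E_k(\mathcal F_U,\beta)$ for $U\in\mathfrak B$ and rational $\beta$. A sequence $z_1,z_2,\ldots$ is **typical** if
$$(P_n)^k(S)\to P^k(S)\quad\text{for all }k\text{ and all }S\in\mathcal A_k .$$

Each $\mathcal A_k$ is countable, so by Theorem A.4 almost every sequence is typical.

The next lemma is a one-sided, localized relative of Talagrand's theorem [12, 13]. We prove it by taking an ultralimit of solutions to finite problems, a device used for sample compression schemes in [8]. Here the limit is dominated by $P$, which makes it countably additive.

**Lemma 3.2.3 (Limit Lemma).** *Fix a typical sequence. Let $n_j\to\infty$, let $f_j\in\mathcal F$ converge in $W$ to $g$, and let $\beta$ be rational. Then there is a Borel set $B$ with*
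$$P(B)\ \ge\ \limsup_jP_{n_j}(f_j\ge\beta)$$
*such that $\mathcal F_U$ $\beta$-fits $B$ for every open $U\ni g$.*

*Proof.* Put $D_j=\{f_j\ge\beta\}$. Passing to a subsequence, assume that the upper limit is a limit. Let $\mathfrak U$ be a free ultrafilter on $\mathbb N$, and define
$$\lambda_k(S)=\lim_{j\to\mathfrak U}\,(P_{n_j})^k(S\cap D_j^k),\qquad S\in\mathcal A_k .$$
Each $\lambda_k$ is finitely additive. By typicality, $0\le\lambda_k\le P^k$ on $\mathcal A_k$.

In particular $\lambda_1$ is countably additive on $\mathcal A$, and its restriction to $\mathcal A$ extends to a Borel measure $\lambda\le P$. Let $q$ be a Borel density of $\lambda$ with $0\le q\le1$, and put $B=\{q>0\}$. Then
$$P(B)\ge\lambda(Z)=\lim_jP_{n_j}(D_j).$$

We claim that $\lambda_k$ agrees on $\mathcal A_k$ with the product measure $\lambda^k$. Ultralimits respect finite products, so the two agree on rectangles with sides in $\mathcal A$, and hence on finite unions of such rectangles. Given $S\in\mathcal A_k$ and $\varepsilon>0$, choose such a finite union $R$ with $P^k(S\triangle R)<\varepsilon$. Since $S\triangle R\in\mathcal A_k$, and both set functions are dominated by $P^k$,
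$$|\lambda_k(S)-\lambda^k(S)|\le\lambda_k(S\triangle R)+\lambda^k(S\triangle R)<2\varepsilon .$$
This proves the claim.

Now let $g\in U\in\mathfrak B$ and put $S=Z^k\setminus E_k(\mathcal F_U,\beta)$. For large $j$ we have $f_j\in\mathcal F_U$, so $S\cap D_j^k=\emptyset$. Therefore
$$\int_Sq(u_1)\cdots q(u_k)\,dP^k(u)=\lambda^k(S)=\lambda_k(S)=0.$$
The integrand is positive on $B^k$, so $P^k(S\cap B^k)=0$. Every open neighbourhood of $g$ contains a basic one, and the lemma follows. ∎

### 3.3 The Dichotomy

**Theorem 3.3.1.** *Let $g\in W$ and $0<b\le1$, and let $T\subseteq\{g<b\}$ be a Borel set of positive measure. Suppose that $\mathcal F_U$ $\beta$-fits $T$ for every open $U\ni g$ and every $\beta<b$. Then $\mathcal F$ has digits at level $b$, or memorizes some Cantor set $K\subseteq T$ at level $b$.*

*Proof.* Shrinking $T$, assume that $g<\alpha$ on $T$ for some $\alpha<b$. Suppose that $\mathcal F$ has no digits at level $b$.

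*Confining the overfitting to null sets.* By Lemma 2.3.1 there are $\gamma\in(\alpha,b)$ and Borel sets $M_1,\ldots,M_r\subseteq T$ of positive measure such that no $f\in\mathcal F$ splits all of them at $(\alpha,\gamma)$. The set
$$U=\Big\{w\in W:\int_{M_l}w\,dP<\alpha P(M_l)\text{ for all }l\le r\Big\}$$
is an open neighbourhood of $g$. Every $f\in\mathcal F_U$ has $P(M_l\cap\{f\le\alpha\})>0$ for all $l$. Since it fails to split some $M_l$, it belongs to one of the Borel subclasses
$$\mathcal G_l=\{f\in\mathcal F:f<\gamma\text{ almost everywhere on }M_l\}.$$

Choose $\beta_m\in(\gamma,b)$ increasing to $b$. By Lemma 3.1.2, for each $m$ some $\mathcal G_l$ $\beta_m$-fits $T$. One index $l$ works for infinitely many $m$, and hence for all $m$. Write $\mathcal G=\mathcal G_l$, $M=M_l$ and $\nu=P(\cdot\mid M)$.

The measure $\nu$ is non-atomic. Indeed, a point $u\in M$ of positive mass would lie in $E_1(\mathcal G,\beta_1)$. Some $f\in\mathcal G$ would then have $f(u)>\gamma$, contrary to the definition of $\mathcal G$.

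*Removing the null sets.* Fix $k$ and $m$. Since $\nu^k(E_k(\mathcal G,\beta_m))=1$, Theorem A.1 gives a Borel map $\theta_{k,m}:Z^k\to\Theta$ such that, for $\nu^k$-almost every $u$, the function $f^{k,m}_u=f_{\theta_{k,m}(u)}$ lies in $\mathcal G$ and is at least $\beta_m$ at $u_1,\ldots,u_k$. Consider the Borel sets
$$R_{k,m}=\{u\in M^k:f^{k,m}_u(u_i)\ge\beta_m\text{ for all }i\le k\},$$
$$R'_{k,m}=\{(u,z)\in Z^k\times Z:f^{k,m}_u(z)<\gamma\}.$$
The first has $\nu^k$-measure one. The second has $\nu^{k+1}$-measure one, by the definition of $\mathcal G$ and Fubini's theorem.

By Theorem A.3 there is a Cantor set $K$ such that every tuple of distinct points of $K$ belongs to each of these countably many sets that has the matching number of coordinates. Since $R_{1,1}\subseteq M$, we have $K\subseteq T$. Let $F\subseteq K$ consist of the distinct points $u_1,\ldots,u_k$. Then $f^{k,m}_u\ge\beta_m$ on $F$ by the definition of $R_{k,m}$, and $f^{k,m}_u<\gamma$ on $K\setminus F$ by the definition of $R'_{k,m}$. As $m$ is arbitrary, $\mathcal F$ memorizes $K$ at level $b$. ∎

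## Chapter 4. Consistency of Empirical Risk Minimization

### 4.1 The Realizable Case

We first treat arbitrary bounded losses, where exact minimizers need not exist.

**Theorem 4.1.1.** *For a measurable class $\mathcal F$ the following are equivalent.*

1. *Every asymptotic ERM rule is consistent for every realizable $P$.*
2. *ERM is strongly consistent for every realizable $P$.*
3. *$\mathcal F$ has no digits at level $1$, and memorizes no anchored Cantor set at level $1$.*

*Proof.* (2)⇒(1) is Remark 1.2.4.

(1)⇒(3). If (3) fails, take the realizable $P$ and the constant $\alpha<1$ from Lemma 2.2.1. Put $\eta_n=(1-\alpha)/(2n)$. Lemma B.1 gives a rule with tolerance $(\eta_n)$ such that $P\hat f_n\le(1+\alpha)/2$ almost surely for all $n$. This rule is not consistent.

(3)⇒(2). Let $P$ be realizable, and choose $f^*_m\in\mathcal F$ with $Pf^*_m\ge1-2^{-m}$. The law of large numbers for these functions shows that $\sup_fP_nf\to1$ almost surely. Fix a typical sequence with this property, and suppose that the conclusion of Definition 1.2.3 fails for it. Then there are $\varepsilon>0$, $n_j\to\infty$ and $f_j\in\mathcal F$ with
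$$P_{n_j}f_j\to1,\qquad Pf_j\le1-\varepsilon .$$
We may assume that $f_j\to g$ in $W$. Then $Pg\le1-\varepsilon$, so $\{g<1\}$ has positive measure.

For rational $\beta<1$, Markov's inequality gives
$$P_{n_j}(f_j<\beta)\le\frac{1-P_{n_j}f_j}{1-\beta}\to0 .$$
The set $B$ in Lemma 3.2.3 therefore has measure one. Hence $\mathcal F_U$ $\beta$-fits $Z$ for every open $U\ni g$ and every $\beta<1$.

Since $\sum_mP(1-f^*_m)<\infty$, we have $f^*_m\to1$ almost everywhere. By Egorov's theorem, the convergence is uniform on some Borel set $T\subseteq\{g<1\}$ of positive measure. Every Cantor subset of $T$ is anchored. Theorem 3.3.1, with $b=1$, now contradicts (3). ∎

For classes of sets the same criterion governs exact rules, and failure is as bad as it can be.

**Theorem 4.1.2.** *A measurable class of sets $\mathcal C$ is universally learnable by ERM if and only if it has no digits and memorizes no anchored Cantor set. In that case ERM is strongly consistent for every realizable $P$. Otherwise there are $C^*\in\mathcal C$, a distribution $P$ with $P(C^*)=1$, and an exact ERM rule with $P(\hat C_n)\le1/n$ almost surely for all $n$.*

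*Proof.* If neither configuration occurs, apply Theorem 4.1.1 and Remark 1.2.4. Otherwise apply Lemma 2.2.1 with $\alpha=0$, $b=1$ and $\eta=1/(2n)$. It gives $P$ and $C^*$ with $P(C^*)=1$, such that almost every sample of size $n$ lies in a member of measure at most $1/n$. Lemma B.1 gives an exact rule returning such a member. ∎

This covers classification with any Polish label space. Together with Proposition 2.1.4, it answers the question of Hanneke and Xu.

**Theorem 4.1.3.** *A measurable class $\mathcal H\subseteq\{0,1\}^X$ on a Polish space is universally learnable by ERM if and only if it satisfies neither (A) nor (B).*

### 4.2 The Agnostic Case

Without realizability, memorization can do harm in a second way. In order to memorize, ERM may have to give up examples on which another hypothesis is correct.

**Definition 4.2.1.** A Cantor set $K$ is **blocked** for $\mathcal C$ if there is a finite set $S\subseteq Z$ such that some member of $\mathcal C$ contains $S$, and every member containing $S$ is disjoint from $K$.

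In classification, this says that all hypotheses consistent with some realizable finite sample err on all examples in $K$.

**Theorem 4.2.2.** *For a measurable class of sets $\mathcal C$ the following are equivalent.*

1. *$\mathcal C$ is agnostically universally learnable by ERM.*
2. *ERM is strongly consistent for every $P$.*
3. *$\mathcal C$ has no digits, and no Cantor set memorized by $\mathcal C$ is anchored or blocked.*

*Proof.* (2)⇒(1) is Remark 1.2.4.

(1)⇒(3). Theorem 4.1.2 excludes digits and anchored memorized sets. Suppose that a memorized set $K$ is blocked by $S$. Then $S$ is disjoint from $K$, and $S$ is nonempty because some member meets $K$. Every $C\in\mathcal C$ meets $K$ in a countable set, since otherwise $C\cap K$ would contain an anchored memorized Cantor set by Theorem A.2.

Let $P=\frac23\nu+\frac13\sigma$, where $\nu$ is a non-atomic probability measure on $K$ and $\sigma$ is uniform on $S$. Then
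$$P(C)=\frac{|C\cap S|}{3|S|}\quad(C\in\mathcal C),\qquad\operatorname{opt}(P)=\frac13 .$$
Almost surely all sample points lie in $K\cup S$, and $P_n(K)>P_n(S)$ for large $n$. For such $n$, a member containing $S$ has empirical measure $P_n(S)$, while memorization gives a member of empirical measure at least $P_n(K)$. So every exact rule eventually misses a point of $S$, and
$$\limsup_nP(\hat C_n)\le\frac13-\frac1{3|S|}\quad\text{almost surely.}$$
By Fatou's lemma no exact rule is consistent. Exact rules exist, so this contradicts (1).

(3)⇒(2). Fix $P$ and put
$$v=\sup\{P(B):B\text{ is Borel and }\mathcal C\text{ 1-fits }B\}.$$
If $\mathcal C$ 1-fits $B$, then almost surely, for every $n$, those of $z_1,\ldots,z_n$ that fall in $B$ lie in a single member. Hence $\max_CP_n(C)\ge P_n(B)$. Using countably many sets $B$, we get
$$\liminf_n\max_{C\in\mathcal C}P_n(C)\ge v\quad\text{almost surely.}$$

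Fix a typical sequence with this property, and suppose that the conclusion of Definition 1.2.3 fails for it. Passing to a subsequence, we find $n_j\to\infty$, sets $C_j\in\mathcal C$ converging in $W$ to some $g$, and $C^*\in\mathcal C$, with
$$\liminf_jP_{n_j}(C_j)\ge v,\qquad Pg<P(C^*).$$
Let $B$ be given by Lemma 3.2.3 with $\beta=1$, and put $T=B\cap\{g<1\}$. Then
$$v\le P(B)\le P(T)+P(g=1)\le P(T)+Pg<P(T)+P(C^*).\tag{$*$}$$

Since there are no digits, Theorem 3.3.1 shows that every Borel subset of $T$ of positive measure contains a memorized Cantor set. This has two consequences.

(i) $P(T\cap C^*)=0$, because no memorized set is anchored.

(ii) Let $S$ be a finite, possibly empty, subset of a member of $\mathcal C$, and let $V(S)$ be the union of all members containing $S$. Then $P(T\setminus V(S))=0$. Indeed, $V(S)$ is the projection of a Borel set, so it is $P$-measurable. If $T\setminus V(S)$ had positive measure, it would contain a Borel set of positive measure, and hence a memorized Cantor set blocked by $S$.

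We claim that, for all $r,k\ge0$, almost every tuple in $(C^*)^r\times T^k$ has all its entries in a single member of $\mathcal C$. For $k=0$, use $C^*$ itself. If the entries of a tuple $u$ lie in a single member, then by (ii) so do the entries of $(u,t)$ for almost every $t\in T$. The sets $E_m(\mathcal C,1)$ are universally measurable, so Fubini's theorem gives the step from $k$ to $k+1$.

Every power of $C^*\cup T$ is a finite union of coordinate permutations of such products. Thus $\mathcal C$ 1-fits $C^*\cup T$. By (i),
$$v\ge P(C^*\cup T)=P(C^*)+P(T),$$
which contradicts $(*)$. ∎

### 4.3 Universal Glivenko–Cantelli Classes

For uniform convergence, every memorized set is an obstruction.

**Theorem 4.3.1.** *For a measurable class $\mathcal F$ the following are equivalent.*

1. *For every $P$, $\sup_f(P_nf-Pf)\to0$ in probability.*
2. *For every $P$, $\sup_f(P_nf-Pf)\to0$ almost surely.*
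3. *At no level does $\mathcal F$ have digits or memorize a Cantor set.*

*Proof.* The supremum is universally measurable by Theorem A.1, so (2) implies (1). If (3) fails, Lemma 2.2.1 gives $P$ for which the supremum is almost surely at least $b-\alpha$ for every $n$. So (1) implies (3).

Assume (3). The lower limit of the supremum is almost surely nonnegative, by the law of large numbers for one function. Suppose that its upper limit is positive along some typical sequence. Then there are $\varepsilon>0$, $n_j\to\infty$, and $f_j\in\mathcal F$ converging in $W$ to some $g$, with $\liminf_jP_{n_j}f_j\ge Pg+\varepsilon$. Choose an integer $m>1/\varepsilon$. Pointwise,
$$mf_j\le1+\sum_{l=1}^m\mathbf 1[f_j\ge l/m],\qquad mg\ge\sum_{l=1}^m\mathbf 1[g\ge l/m].$$
Consequently
$$\sum_{l=1}^m\limsup_jP_{n_j}(f_j\ge l/m)\ \ge\ mPg+m\varepsilon-1\ >\ \sum_{l=1}^mP(g\ge l/m).$$
So for some $b=l/m$ we have $\limsup_jP_{n_j}(f_j\ge b)>P(g\ge b)$. Let $B$ be given by Lemma 3.2.3 with $\beta=b$. Then $T=B\cap\{g<b\}$ has positive measure, and Theorem 3.3.1 contradicts (3). ∎

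For bounded losses, the convergence in (1) is equivalent to strict consistency of ERM in the sense of Vapnik and Chervonenkis [15, Chapter 3]. Thus (3) also characterizes strict consistency under all distributions.

Recall that $\mathcal F$ is a **universal Glivenko–Cantelli class** if $\sup_f|P_nf-Pf|\to0$ almost surely for every $P$. Call a set $K$ **finitely shattered** if there are $\alpha<\beta$ such that, for all disjoint finite $F_0,F_1\subseteq K$, some $f\in\mathcal F$ is at most $\alpha$ on $F_0$ and at least $\beta$ on $F_1$.

**Corollary 4.3.2.** *For a measurable class $\mathcal F$ the following are equivalent.*

1. *$\mathcal F$ is a universal Glivenko–Cantelli class.*
2. *Neither $\mathcal F$ nor $1-\mathcal F$ has digits or memorizes a Cantor set, at any level.*
3. *No Cantor set is finitely shattered by $\mathcal F$.*

*Proof.* Theorem 4.3.1, applied to $\mathcal F$ and to $1-\mathcal F$, shows that (1) and (2) are equivalent.

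(1)⇒(3). Let $K$ be a finitely shattered Cantor set, and let $P$ be non-atomic on $K$. Two independent samples are almost surely disjoint, so their empirical measures satisfy
$$\sup_f|P_nf-Pf|+\sup_f|P'_nf-Pf|\ge\beta-\alpha .$$
Thus (1) fails.

(3)⇒(2). The classes $\mathcal F$ and $1-\mathcal F$ finitely shatter the same sets, so it is enough to consider $\mathcal F$. A memorized set $K$ is finitely shattered: memorize $F_1$ together with one point of $K\setminus F_0$. Suppose instead that $\varphi$ and $(f_j)$ witness digits. Enumerate the clopen subsets of $2^{\mathbb N}$ as $O_1,O_2,\ldots$, and define the continuous injection $\iota(a)=(\mathbf 1[a\in O_j])_j$. Disjoint finite subsets of $2^{\mathbb N}$ are separated by some $O_j$. Hence the functions $f_j$ finitely shatter the Cantor set $\varphi(\iota(2^{\mathbb N}))$, with constants $\alpha<\beta_1$. ∎

The equivalence of (1) and (3) in this corollary can also be obtained by combining the theorems of Talagrand [12] and Mycielski [10]. Condition (2) is sharper, since it controls the witnessing functions on the whole Cantor set.

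### 4.4 Comparison of the Three Properties

The universal Glivenko–Cantelli property of $\mathcal C_{\mathcal H}$ implies agnostic universal learnability by ERM, which implies universal learnability by ERM. A mild condition makes the three equivalent.

**Corollary 4.4.1.** *Suppose that a measurable class $\mathcal H\subseteq\{0,1\}^X$ contains some $h$ together with $1-h$. If $\mathcal H$ is universally learnable by ERM, then $\mathcal C_{\mathcal H}$ is a universal Glivenko–Cantelli class.*

*Proof.* The graphs of $h$ and $1-h$ cover $Z$. By Theorem A.2, every Cantor set has an anchored Cantor subset. Theorem 4.1.2 therefore excludes digits and all memorized sets, and Theorem 4.3.1 gives one-sided convergence for every $P$. Flipping the labels changes the sign of $P_n(C)-P(C)$ for every $C\in\mathcal C_{\mathcal H}$, which gives the other side. ∎

In general, neither implication can be reversed.

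**Example 4.4.2.** On $X=[0,1]\cup\{2\}$, let $\mathcal H_0$ consist of the indicators of finite subsets of $[0,1]$. Put
$$\mathcal H_1=\mathcal H_0\cup\{\mathbf 1_{\{2\}}\},\qquad\mathcal H_2=\mathcal H_0\cup\{\mathbf 1_X\}.$$
As in Example 2.1.6, none of these classes has digits. Each memorizes $K\times\{1\}$ for every Cantor set $K\subseteq[0,1]$, so none has the universal Glivenko–Cantelli property. Every memorized set lies in $X\times\{1\}$, because each $h^{-1}(0)$ is cofinite or empty.

- For $\mathcal H_0$, no memorized set is anchored. None is blocked either, since a realizable finite sample stays realizable after adding $(x,1)$, for all but finitely many $x$. So $\mathcal H_0$ is agnostically universally learnable by ERM.
- For $\mathcal H_1$, no memorized set is anchored, but $S=\{(2,1)\}$ blocks $K\times\{1\}$. So $\mathcal H_1$ is universally learnable by ERM, but not agnostically.
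- For $\mathcal H_2$, the set $K\times\{1\}$ is anchored. So $\mathcal H_2$ is not universally learnable by ERM.

The realizable behaviour of $\mathcal H_0$ and $\mathcal H_2$ is that of [5, Example 5].

**Remark 4.4.3.** Countable configurations could not give a characterization. By Theorem 4.1.3, every countable subclass of $\mathcal H_2$, and every restriction of $\mathcal H_2$ to a countable domain, is universally learnable by ERM.

Nor can "Cantor set" be replaced by "uncountable set" in (B). On $X=2^{\mathbb N}$, take $\mathbf 1_X$ and the indicators of the finite chains for Turing reducibility. This relation is Borel, so the class is measurable, and uncountable chains exist. However, each point has only countably many predecessors. By Fubini's theorem, two independent points from a non-atomic measure are almost surely incomparable, so no Cantor set is a chain. Thus (B) fails for $y=1$. Condition (A), and (B) for $y=0$, fail as in Example 4.4.2, so the class is universally learnable by ERM.

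**Remark 4.4.4.** Some measurability assumption is needed. Under the Continuum Hypothesis, Blumer et al. [1] give a class of Borel sets of VC dimension one which contains $[0,1]$, and in which every finite set lies in a countable member. It satisfies neither (A) nor (B). Yet under Lebesgue measure with target $[0,1]$, every sample admits a consistent hypothesis of error one.

## Open Questions

Our theorems concern all ERM rules at once, as does the question in [5]. One can also ask which measurable classes admit *at least one* ERM rule that is consistent for every realizable distribution. The answer must be different: $\mathcal H_2$ has such a rule, which returns $\mathbf 1_X$ whenever all labels are $1$.

For real-valued losses we have characterized realizable consistency of asymptotic rules, and uniform convergence, but not ordinary agnostic consistency. There digits need not be an obstruction: if all gains are at most $1/2$, adjoining the constant gain $1$ makes ERM consistent. Is there an analogue of Theorem 4.2.2 for bounded regression with the absolute or the squared loss?

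## Appendix A. Measure Theory Preliminaries

The first two results can be found in [9, Theorems 21.10, 18.1 and 13.6].

**Theorem A.1** (Lusin; Jankov and von Neumann). *Let $V,\Theta$ be Polish and let $A\subseteq V\times\Theta$ be Borel. The projection of $A$ to $V$ is universally measurable. On this projection there is a universally measurable map $s$ into $\Theta$ with $(u,s(u))\in A$ for every $u$.*

For any given Borel probability measure on $V$, such a selector agrees almost everywhere on its domain with a Borel map $V\to\Theta$.

**Theorem A.2.** *Every uncountable Borel subset of a Polish space contains a Cantor set.*

**Theorem A.3** (Mycielski [10]). *Let $\nu$ be a non-atomic Borel probability measure on a Polish space $Z$. For $i\in\mathbb N$, let $R_i\subseteq Z^{k_i}$ be Borel with $\nu^{k_i}(R_i)=1$. Then there is a Cantor set $K\subseteq Z$ such that, for every $i$, each $k_i$-tuple of distinct points of $K$ lies in $R_i$.*

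The theorem is usually stated for Lebesgue measure. To obtain this form, transfer it along a measure-preserving Borel isomorphism $[0,1]\to Z$ [9, Theorem 17.41], and apply Theorem A.2 to the image of the Cantor set.

**Theorem A.4** (Hoeffding [7]). *If $S\subseteq Z^k$ is $P^k$-measurable, then $(P_n)^k(S)\to P^k(S)$ almost surely.*

For Borel $S$ this is the strong law for U-statistics, since tuples with a repeated index contribute $O(1/n)$. A general $S$ lies between two Borel sets of the same measure.

## Appendix B. Measurable ERM Rules

**Lemma B.1.** *Let $\eta_n\ge0$, and suppose that all $\eta_n$ are positive or that $\mathcal F$ is a class of sets. Given $P$ and numbers $c_n$, there is an ERM rule with tolerance $(\eta_n)$ which returns an $f$ with $P_nf\ge1-\eta_n$ and $Pf\le c_n$ whenever such an $f\in\mathcal F$ exists.*

*Proof.* Fix $n$. Take $m=n$ for a class of sets, and an integer $m\ge1/\eta_n$ otherwise. For $0\le r\le m$, let $A_r\subseteq Z^n\times\Theta$ be the Borel set defined by $P_nf_\theta\ge r/m$. Given a sample, take the largest $r$ for which it lies in the projection of $A_r$, and apply the selector of $A_r$ from Theorem A.1. The empirical gain of the output is within $1/m$ of the supremum. For a class of sets it equals the maximum, since all empirical gains are multiples of $1/n$.

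Let $A$ be the Borel set defined by $P_nf_\theta\ge1-\eta_n$ and $Pf_\theta\le c_n$. On the projection of $A$, use the selector of $A$ instead. This respects the tolerance, because gains are at most $1$. The resulting map consists of finitely many universally measurable maps on universally measurable pieces, so it is universally measurable. ∎
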